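# General Matroid Intersection: Polynomial-Size Isolating Families Need Superpolynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of derandomizing the Isolation Lemma for matroid intersection. Call a family of integer weight assignments on $m$ elements *isolating* if, for every two matroids on these elements with a common base, some assignment in the family gives a unique maximum weight common base. Gurjar and Thierauf constructed an isolating family of quasi-polynomial size with quasi-polynomial weights. We ask whether both parameters can be made polynomial, even non-explicitly.

For linear matroids, a counting argument shows that they can. We prove that for general matroids they cannot. Every isolating family of polynomial size needs weights of $\log^2 m/(\log\log m)^{O(1)}$ bits. This is tight up to the power of $\log\log m$: there is a non-explicit isolating family of $O(m)$ assignments with weights of $O(\log^2 m)$ bits. The lower bound also rules out a polynomial-size family with polynomial weights that isolates a vertex of every 0-1 polytope with totally unimodular faces.

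**Keywords and phrases** Matroid Intersection, Isolation Lemma, Derandomization, Lower Bounds

## 1 Introduction

The standard way to solve a search problem in parallel is to first make its solution unique. Consider the problem of finding a common base of two matroids on a ground set $E$ of size $m$. Suppose that we have small weights on $E$ under which the maximum weight common base is unique. Then all its elements can be found simultaneously from a *weighted-decision* oracle, which tells whether some common base reaches a given weight. By the Isolation Lemma of Mulmuley, Vazirani, and Vazirani [14], random weights from $\{1,\dots,2m\}$ give uniqueness with probability at least $1/2$.

### Derandomization

The random weights are chosen without looking at the matroids. Their deterministic counterpart is an *isolating family*. This is a set $\mathcal W\subseteq\mathbb Z^E$ such that every two matroids on $E$ with a common base have a unique maximum weight common base under some $\mathbf w\in\mathcal W$. Gurjar and Thierauf [10] constructed an isolating family whose size and weights are both $m^{O(\log m)}$.

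Ghosh and Gurjar [8] turned this construction into a pseudo-deterministic NC reduction from search to weighted-decision for general matroids. In each of $\log m$ rounds, they consult the oracle for two purposes. The first is to select one good assignment out of polynomially many, which keeps the number of assignments small. The second is to replace the accumulated weights by equivalent weights of size $O(m)$, which keeps the weights small.

It is natural to ask whether the oracle is needed for this. *Does there exist an isolating family of polynomial size with polynomially bounded weights?*

For linear matroids, existence is easy, and so attention has gone to explicit constructions. For $m\ge12$ there are at most $2^{m^3/4}$ representable matroids on $E$ [16]. By a union bound, $m^3$ random assignments work for all pairs of them. This argument fails in the setting of [8], because the number of all matroids is doubly exponential [13].

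### Our contributions

We show that the answer is no. All logarithms are to base 2.

▶ **Theorem 1** (Special case of Theorem 11)**.** *For every constant $C\ge 1$ and all sufficiently large $m$, every isolating family of size at most $m^C$ uses a weight with at least $\log^2 m/(\log\log m)^{O(C)}$ bits. This holds even if one of the two matroids is required to be a partition matroid.*

The exponent 2 is the right one.

▶ **Theorem 2.** *For every $m\ge2$, there exists an isolating family of fewer than $30m$ assignments with weights of $O(\log^2 m)$ bits.*

The family in Theorem 2 comes from a probabilistic argument and is not explicit. Thus, the first use of the oracle in [8] can be replaced by non-uniform advice, if one accepts long weights. By Theorem 1, no fixed family replaces both uses.

The general form of the lower bound gives the following.

▶ **Corollary 3.** *Every isolating family has size $m^{\Omega(\sqrt{\log\log m})}$ or uses a weight of absolute value $m^{\Omega(\sqrt{\log\log m})}$. The same holds for every family that isolates a vertex of each 0-1 polytope in $\mathbb R^m$ with totally unimodular faces.*

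### Discussion

The analyses in [10] and in its extension to totally unimodular faces [11] use only the structure of the faces of the polytope. Corollary 3 shows that no argument of this generality can give a polynomial-size family with polynomial weights. Such a family for linear matroids must rely on a property that general matroids lack.

Our lower bound concerns families fixed in advance. It does not apply to linear matroids or to bipartite matching, and it does not bound the number of rounds of an adaptive reduction. We leave open whether a deterministic search-to-weighted-decision reduction can work in a constant number of rounds. We also leave open whether an isolating family of quasi-polynomial size can have polynomial weights.

## 2 Previous works

### Upper bounds

Fenner, Gurjar, and Thierauf [6] isolated a bipartite perfect matching by combining $O(\log m)$ weight assignments in decreasing order of precedence. This was extended to matroid intersection in [10]. It was then extended in [11] to polytopes with totally unimodular faces, a class that contains all common base polytopes. Ghosh, Gurjar, and Raj [9] gave a deterministic version of the reduction of [8], which is again adaptive. Recently, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [3] put bipartite matching and linear matroid intersection in NC, by an algebraic method based on subspace designs.

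For Theorem 2, we need one fact about faces. A *cycle space* is the space of real circulations of a directed multigraph with edge set $E$. For a nonempty face $F$ of a common base polytope, let $L(F)$ be the linear span of the differences of its points. The following consequence of Edmonds' description of the polytope [5] is from [10]; see also [8, Section 3.1].

▶ **Lemma 4.** *There are two partitions of $E$ such that $L(F)$ consists exactly of the vectors that sum to zero on each part of each partition. In particular, $L(F)$ is a cycle space.*

For the last statement, view each element as an edge from its part in the first partition to its part in the second.

### Lower bounds

No polynomial-size family with polynomial weights works for *arbitrary* set families [2, 1]. Those proofs are free to choose the set family, and it need not be the family of common bases of two matroids. Nederlof, Pilipczuk, Swennenhuis, and Węgrzycki [15] proved lower bounds for isolation in several graph problems. For any class with $2^{\mathrm{poly}(m)}$ instances, however, the union bound above excludes a superpolynomial lower bound. We know of no earlier superpolynomial lower bound for matroid intersection.

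## 3 Proof techniques

### 3.1 Proof idea of Theorem 1

Given the weight assignments, we build two matroids for which every assignment has two optimal common bases. One matroid picks one element from each of $n$ pairs, so an assignment becomes a vector $u\in\mathbb Z^n$ of weight differences. The other matroid transforms these vectors, step by step, into the zero vector. It can perform three operations:

- subtract one coordinate from another;
- take an order statistic of a group of coordinates;
- *switch*, that is, choose which matroid to apply to some coordinates according to the signs of the others.

The switch cuts far-apart pieces off a hypersimplex, as is done for sparse paving and split matroids [13, 12]. It places an arbitrary matroid inside each cut. It works only if *every* controlled coordinate is small compared to most of the controlling ones. We certify optimality by weight splitting, as in Frank [7].

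We compare vectors by the order of their entries, and consider two cases. If the vectors have many different orders, a switch separates them into much smaller clusters, and each cluster is handled by its own matroid. If they have few different orders, one pairing of the coordinates cancels nearly $\log m$ leading bits, on a constant fraction of the pairs, for many vectors at once. We find this pairing by an energy increment argument in the style of [17].

In both cases we get a set of coordinates with nearly equal values, but this set depends on the vector. Order statistics remove this dependence. By chaining [4], we find small groups whose order statistic takes one of these values for many vectors simultaneously. Differences of such statistics are then small in every coordinate.

For constant $C$, all the switches together lose only a small power of $m$ in the number of coordinates. Each cancellation loses a factor $(\log\log m)^{O(1)}$. So we can afford nearly $\log m$ cancellations of nearly $\log m$ bits each.

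### 3.2 Proof idea of Theorem 2

We put independent random assignments on the nodes of a binary tree and combine them along each path, as in [6, 10]. We cannot take a union bound over matroids, so we take it over the cycle spaces of the resulting faces. Inside a cycle space of dimension $D$, a smaller one can be described with $O(D\log m)$ bits. This cost is outweighed by the small probability that a random assignment is orthogonal to a space of dimension $D$.

## 4 Three operations on matroids

Let $I$ be a finite set of *coordinates*. The elements of $I\times\{0,1\}$ are called *ports*. The *transversal* of $x\in\{0,1\}^I$ is $B_x=\{(e,x_e):e\in I\}$. A *port matroid on $I$* is a matroid of rank $|I|$ on the ports. We write $\|\cdot\|$ for the maximum norm, and $z^+=\max(z,0)$.

A port matroid $M$ *ties* $u\in\mathbb Z^I$ *with spread* $\lambda$ if there are prices $p:I\times\{0,1\}\to[0,\lambda]$ such that

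- $p(e,1)-p(e,0)=u_e$ for all $e\in I$, and
- two distinct transversals are maximum price bases of $M$.

Since $p(B_x)-u\cdot x$ is constant, both transversals maximize $u\cdot x$ among the transversals that are bases. Shifting all prices by a constant preserves the two conditions, so any price range of length $\lambda$ will do.

▶ **Lemma 5.** *Let $G_f$, for $f\in I'$, be disjoint subsets of $I$. Let $\phi:\mathbb Z^I\to\mathbb Z^{I'}$ have one of the following forms.*

*(a) Each $G_f$ is an ordered pair $(e,e')$, and $\phi(u)_f=u_e-u_{e'}$.*

*(b) Each $\phi(u)_f$ is the $(g_f+1)$-th largest entry of $u$ on $G_f$, for a fixed $0\le g_f<|G_f|$.*

*For every port matroid $M'$ on $I'$, there is a port matroid $M$ on $I$ with the following property. Whenever $M'$ ties $\phi(u)$ with spread $\lambda$, the matroid $M$ ties $u$ with spread $\lambda+2\|u\|$.*

**Proof.** Let $p'$ be the prices for $\phi(u)$. If a coordinate $e$ lies in no $G_f$, its two ports form a uniform rank-one direct summand of $M$. Put $p(e,1)=u_e^+$ and $p(e,0)=(-u_e)^+$, and let both transversals take a port of larger price.

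(a) Take a copy of $M'$ in which $(e',0)$ plays the role of $(f,1)$ and $(e,0)$ plays the role of $(f,0)$. These ports inherit their prices. For each pair, add a uniform rank-one summand on $\{(e,1),(e',1)\}$, and give both these ports the price
$$u_e+p'(f,0)=u_{e'}+p'(f,1).$$
A maximum price transversal $B_z$ of $M'$ lifts to one of $M$ by setting $x_e=z_f$ and $x_{e'}=1-z_f$. All prices lie in $[-\|u\|,\lambda+\|u\|]$.

(b) Replace the port $(f,1)$ by the block $G_f\times\{1\}$ with *quota* $g_f$. Replace $(f,0)$ by the block $G_f\times\{0\}$ with quota $|G_f|-g_f-1$. To form a base of $M$, choose a base $B'$ of $M'$. Take the quota plus one elements from the block of each port in $B'$, and exactly the quota from every other block.

We check the exchange axiom. Let $B_1,B_2$ come from $B_1',B_2'$, and let $a\in B_1\setminus B_2$. If the block of $a$ meets $B_2\setminus B_1$, exchange within that block. Otherwise, the port of this block lies in $B_1'\setminus B_2'$. Exchange it in $M'$ for a port of $B_2'\setminus B_1'$. The block of that port contains an element of $B_2\setminus B_1$, which can replace $a$.

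For $e\in G_f$, put
$$p(e,1)=p'(f,1)+(u_e-\phi(u)_f)^+,\qquad p(e,0)=p'(f,0)+(\phi(u)_f-u_e)^+ .$$
Call the second summands *bonuses*. Without them, a base coming from $B'$ has price $p'(B')$ plus a constant. Lift $B_z$ by giving the value 1 to the $g_f$ largest coordinates of $G_f$, the value $z_f$ to the next one, and 0 to the rest. This base comes from $B_z$ and collects every bonus, so it has maximum price if $B_z$ does. All prices lie in $[0,\lambda+2\|u\|]$. ◀

For $r\in\mathbb Z^h$ and $c\in\{0,1\}^h$, the *margins of $r$ with respect to $c$* are the $h$ numbers $(2c_e-1)r_e$.

▶ **Lemma 6** (Switch)**.** *Let $1\le n'\le s\le h$ be integers. Let $c^1,\dots,c^q\in\{0,1\}^h$ have pairwise Hamming distances greater than $5s$. Let $M'_1,\dots,M'_q$ be port matroids on a common set of $n'$ further coordinates. Then there is a port matroid $M$ on all $h+n'$ coordinates with the following property.*

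*Suppose that $\tau\ge0$, that fewer than $s$ margins of $r$ with respect to $c^j$ are less than $\tau$, and that $M_j'$ ties $u'$ with spread $\tau$. Then $M$ ties $(r,u')$ with spread $2\|r\|$.*

**Proof.** Let $X$ be the ports of the first $h$ coordinates, and $Y$ the remaining ports. Let $H_j=B_{c^j}\subseteq X$, and let $\rho'_j$ be the rank function of $M_j'$. For a set $S$ of ports, define
$$g_j(S)=h-s+|(S\cap X)\setminus H_j|+\rho'_j(S\cap Y),$$
$$\rho_j(S)=\min\{|S|,\ h+n',\ g_j(S)\},\qquad \rho(S)=\min_j\rho_j(S).$$

*The function $\rho$ is a matroid rank function.* Each $g_j$ is nonnegative and submodular, with increments in $\{0,1\}$. In particular, $|S|+g_j(S')\ge|S\cap S'|+g_j(S\cup S')$. Hence $\min\{|S|,g_j(S)\}$ is a matroid rank function, and so is its truncation $\rho_j$.

Call $S$ *$j$-deficient* if $g_j(S)<\min\{|S|,h+n'\}$. These two inequalities give $|H_j\setminus S|<s+2n'$ and $|(S\cap X)\setminus H_j|<s+n'$, respectively. Thus
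$$|(S\cap X)\,\triangle\, H_j|\le5s-2 \quad\text{for every $j$-deficient } S. \tag{1}$$
For $j\neq j'$ we have $|H_j\triangle H_{j'}|>10s$. So two sets $S+a$ and $S+a'$ cannot be deficient for different indices, and a single index $j$ attains the minimum defining $\rho$ at both. Therefore
$$\rho(S+a)+\rho(S+a')\ge\rho_j(S+a+a')+\rho_j(S)\ge\rho(S+a+a')+\rho(S).$$
So $\rho$ is submodular. It vanishes on the empty set, has increments in $\{0,1\}$, and satisfies $\rho(X\cup Y)=h+n'$. Let $M$ be its matroid.

*The tie.* Let $a_1,\dots,a_h$ be the margins, and let $\mu$ be the $s$-th smallest. Then $\tau\le\mu\le\|r\|$. Obtain $y$ from $c^j$ by flipping $s$ coordinates with the smallest margins. Let $p'$ be the prices for $u'$, and let $B_x$ be either of its two transversals. Put $B=B_y\cup B_x$. We have $g_j(B)=h+n'$. For $j'\ne j$ we have $|B_y\triangle H_{j'}|>8s$, so $B$ is not $j'$-deficient by (1). Hence $B$ is a base.

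Let $p_0$ equal $\mu$ on $H_j$, zero on $X\setminus H_j$, and $p'$ on $Y$. For $0\le t<\mu$, the ports with $p_0>t$ form the set $H_j\cup Y_t$, where $Y_t=\{a\in Y:p'(a)>t\}$. This set has rank at most $h-s+\rho_j'(Y_t)$. The base $B$ contains exactly that many of its elements, because a maximum price base of $M'_j$ contains $\rho'_j(Y_t)$ elements of $Y_t$. Integrating over $t$ shows that $B$ maximizes $p_0$.

Finally, add $|a_e-\mu|$ to the price of the port $(e,y_e)$, for each $e\in[h]$. These ports lie in $B$, so $B$ remains optimal. The new prices satisfy $p(e,c^j_e)-p(e,1-c^j_e)=a_e$, as required. They lie in $[0,2\|r\|]$. ◀

## 5 Choosing pairs and groups

In Sections 5 and 6, $m$ is larger than an absolute constant, and $1\le C\le\sqrt{\log\log m}/A$ for a sufficiently large absolute constant $A$. Put
$$\varepsilon=\frac1{16C},\qquad d_0=\lceil48/\varepsilon\rceil,\qquad i_0=d_0+\lceil\log\log\log m\rceil,$$
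$$K=2^{9i_0},\qquad b=2^{d_0i_0+19},\qquad \Delta=\Big\lfloor\frac{\log m}{2^{17}b}\Big\rfloor .$$
Note that $i_0\ge d_0\ge768$ and $b\le(2^C\log\log m)^{O(C)}$. The bound on $C$ ensures that $b\le\sqrt{\log m}$, so $\Delta\geq4$. We work with *lists* of vectors, whose members are counted with multiplicity.

The *order* of $v\in\mathbb Z^n$ arranges $[n]$ by increasing value of $v$, with equal values arranged by index. The *distance* between two vectors is the fraction of pairs in $[n]^2$ on which their orders disagree. It satisfies the triangle inequality, and all balls below refer to it.

Let $S$ and $S'$ be initial segments of equal size in two orders at distance at most $\eta$. The orders disagree on every pair with one coordinate in $S\setminus S'$ and the other in $S'\setminus S$. Hence
$$|S\triangle S'|\le\sqrt{2\eta}\;n. \tag{2}$$
The same holds for final segments. A list is *$d$-compact* if, for every integer $i\ge i_0$, it is covered by at most $2^{di}$ balls of radius $2^{1-i}$.

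▶ **Lemma 7.** *Let $(e,f)$ be a random pair in $[n]^2$ whose two marginals are uniform. Let $0<\gamma<1$ satisfy $\gamma^3n\ge m^{1/3}$ and $\Pr[e=f]\le\gamma/100$. Given at most $2m^{2C}$ events, there is a set of between $\gamma n/200$ and $\gamma n/50$ pairs, with no coordinate occurring twice, on which the frequency of each event is within $\gamma$ of its probability.*

**Proof.** Draw $\lceil\gamma n/100\rceil$ independent pairs. By Hoeffding's inequality, all frequencies are within $\gamma/2$ of the probabilities, except with probability $4m^{2C}\exp(-m^{1/3}/200)$. Delete every pair that contains a repeated coordinate. A given pair is deleted with probability at most $\gamma/100+4\gamma/100$. So, with probability at least $4/5$, at most a $\gamma/4$ fraction is deleted. This changes each frequency by at most $\gamma/4$. ◀

The next lemma finds groups whose order statistics are under control for many vectors, with no exceptional group.

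▶ **Lemma 8.** *Let $d\ge1$ be an integer, let $Z\ge\max\{2^{i_0},d\}$ be a power of two, and let $Z^9\le n\le m$. Let $\mathcal V$ be a $d$-compact list in $\mathbb Z^n$. For each $v\in\mathcal V$, let $J_v$ be a real interval containing at least $3n/Z$ entries of $v$. Let $R\subseteq[n]$ have size at most $n/(8Z^4)$.*

*Then there are a sublist $\mathcal V'$ of size at least $|\mathcal V|/Z$, an integer $g$, and at least $n/(8Z^8)$ disjoint groups in $[n]\setminus R$ with the following property. For every $v\in\mathcal V'$ and every group, the $(g+1)$-th largest entry of $v$ on the group lies in $J_v$.*

**Proof.** The coordinates with values in $J_v$ are consecutive in the order of $v$. So, for some $a\in[Z-1]$, they include all positions from $t_-+1$ to $t_+$, where $t_\pm=\lfloor(a\pm1)n/Z\rfloor$. Let $\mathcal V'$ consist of the members with the most frequent value of $a$.

Draw $k=Z^4$ independent uniform coordinates. We show that, with probability at least $3/4$, the $(aZ^3)$-th smallest sampled entry lies in $J_v$ for all $v\in\mathcal V'$.

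Fix $t\in\{t_-,t_+\}$, and let $S(v)$ be the initial segment of size $t$ in the order of $v$. Put $\alpha_j=Z^{-10\cdot2^j}$ for $j\ge0$. Apply compactness with $2^{-i}=\alpha_j^2/4$, and then (2). This gives a collection $\mathcal S_j$ of at most $\alpha_j^{-3d}$ sets of size $t$, and for each $v$ a set $S_j(v)\in\mathcal S_j$ with $|S(v)\triangle S_j(v)|\le\alpha_jn$. For $j=\lceil\log\log m\rceil\le Z$ we have $\alpha_jn<1$, and so $S_j(v)=S(v)$.

By Hoeffding's inequality, each set in $\mathcal S_0$ receives within $Z^3/2$ of $kt/n$ samples, except with total probability $2Z^{30Z}\exp(-Z^2/2)$.

For each $j$, there are at most $\alpha_j^{-9d}$ sets of the form $S_j(v)\triangle S_{j+1}(v)$, and each has size at most $2\alpha_jn$. One such set receives $20d$ or more samples with probability at most $(2k\alpha_j)^{20d}\le\alpha_j^{10d}$. Summed over all these sets and all $j$, this probability is at most $\sum_j\alpha_j^d\le2Z^{-10}$.

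Thus, with probability at least $3/4$, the following holds for both values of $t$ and all $v\in\mathcal V'$. The number of samples in $S(v)$ differs from $kt/n$ by at most $Z^3/2+20dZ<Z^3-1$. Moreover, $kt_\pm/n$ is within 1 of $(a\pm1)Z^3$. Hence fewer than $aZ^3$ samples fall in the first $t_-$ positions, and at least $aZ^3$ fall in the first $t_+$. This proves the assertion. Put $g=k-aZ^3$.

Now choose the groups greedily. Suppose that fewer than $n/(8k^2)$ have been chosen. Together with $R$, they occupy at most $n/(4k)$ coordinates. A new sample meets these coordinates with probability at most $1/4$, and has a repetition with probability at most $k^2/n\le1/4$. So another group exists. ◀

We next prepare the cancellation of leading bits. Given a partition of $[n]$ into *cells* of equal size, a *cell pair* $(e,f)$ consists of two independent uniform coordinates from a uniformly chosen cell. Call $u$ *flat* if
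$$\Pr\big[\,|u_e-u_f|\le2^{1-\Delta}\|u\|\,\big]\ge1/4 .$$
Let $\delta(u,u^\circ)$ be the probability that exactly one of $u_e>u_f$ and $u^\circ_e>u^\circ_f$ holds. Call such a pair a *disagreement*.

▶ **Lemma 9.** *Let $n\ge\sqrt m/16$ be a power of $16$, and let $\mathcal U$ be a list of $N\ge1$ vectors in $\mathbb Z^n$. There is a partition into equal cells of size at least $m^{1/3}$ such that, for every $u^\circ\in\mathcal U$, fewer than $N/b$ non-flat members $u$ satisfy $\delta(u,u^\circ)\le2^{-13}$.*

**Proof.** Start with one cell. While some $u^\circ$ violates the conclusion, split every cell into 16 equal parts that are consecutive in the order of $u^\circ$. We bound the number of rounds.

For $u\ne0$ and $0\le a\le\Delta$, divide $[-\|u\|,\|u\|]$ into $2^a$ *bins* by repeated halving. For a cell, let $Q_a$ be the sum over these bins of $q^2$, where $q$ is the fraction of the cell on which $u$ lies in the bin. Let $\Phi(u)$ be the average over cells of $\sum_{a=0}^\Delta Q_a$. Then $1\le\Phi(u)\le\Delta+1$. When a cell is split, each term $q^2$ increases by the variance of the corresponding fraction among the 16 parts. So $\Phi(u)$ never decreases.

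Let $u$ be non-flat, and hence nonzero, with $\delta(u,u^\circ)\le2^{-13}$. The average of $Q_\Delta$ is less than $1/4$, so at least half of the cells have $Q_\Delta\le1/2$. In at most a quarter of the cells, more than a $2^{-11}$ fraction of the pairs are disagreements. So at least a quarter of the cells have $Q_\Delta\le1/2$ and a disagreement fraction of at most $2^{-11}$. Fix such a cell, of size $z$.

Since $Q_0=1$ and $Q_{a+1}\ge Q_a/2$, some $a$ has $1/4<Q_a\le1/2$. The most popular bin at this level holds a fraction $q\in(1/4,3/4)$ of the cell. Among the coordinates in this bin, let $I_1$ be the first $z/16$ and $I_2$ the last $z/16$ in the order of $u^\circ$. More than $z/8$ coordinates of the cell lie between $I_1$ and $I_2$. Hence one of the 16 parts lies entirely between them.

Consider a coordinate of this part whose value is outside the bin. If the value is above the bin, the coordinate forms a disagreement with every element of $I_2$. If it is below, it forms one with every element of $I_1$. So there are at most $2^{-11}z^2/(z/16)=z/128$ such coordinates. The bin therefore holds at least $7/8$ of this part, and the variance is at least $\frac1{16}\cdot\frac1{64}=2^{-10}$.

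Thus each round raises $\Phi(u)$ by at least $2^{-12}$ for at least $N/b$ members. There are at most $2^{12}b\Delta\le(\log m)/32$ rounds. Throughout the process, the cells have size at least $n/m^{1/8}\ge m^{1/3}$, so every split is possible. ◀

## 6 Proof of Theorem 1

▶ **Lemma 10.** *Let $\ell\ge0$ be an integer and $1\le N\le m^C$. Let $\mathcal U$ be a list of $N$ vectors in $\mathbb Z^n$, each of norm less than $2^{(\Delta-2)\ell}$. Suppose that*
$$\sqrt m\,N^\varepsilon K^\ell\le n\le m .$$
*Then some port matroid on $[n]$ ties at least $N^{1-\varepsilon}K^{-\ell}$ members $u$ of $\mathcal U$, each with spread $20\|u\|$.*

**Proof.** We use induction on $n$. If $\ell=0$, all the vectors are zero, and the partition matroid whose bases are the transversals ties them all. Let $\ell\ge1$.

**Pairing the coordinates.** Apply Lemma 9 to the restrictions of the vectors to the first $\bar n$ coordinates, where $\bar n$ is the largest power of 16 not exceeding $n$. Flatness and $\delta$ refer to these restrictions. Apply Lemma 7 to cell pairs, with $\gamma=2^{-16}$ and with the events that define flatness and $\delta$. We get $n_1\ge2^{-28}n$ disjoint pairs.

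Taking differences along these pairs maps each $u$ to a vector $v\in\mathbb Z^{n_1}$ with $\|v\|\le2\|u\|$. Let $\mathcal V$ be the list of these $N$ vectors. We call $v$ flat when the corresponding $u$ is flat.

**Rich and poor vectors.** Let $d(v)$ be the least integer $d\ge d_0$ such that, for every integer $i\ge i_0$, the ball of radius $2^{-i}$ around $v$ contains at least $2^{-di}N$ members of $\mathcal V$. Call $v$ *poor* if $d(v)=d_0$, and *rich* otherwise.

The members with $d(v)=d$ form a $d$-compact list. Indeed, take a maximal subset of them with pairwise distances greater than $2^{1-i}$. The balls of radius $2^{-i}$ around its members are disjoint, so it has size at most $2^{di}$.

We claim that at most $N/4$ members are poor and non-flat. Divide the poor members among $2^{d_0i_0}$ balls of radius $2^{1-i_0}$. Divide each ball into at most $2^{17}$ classes, within which the number of positive entries varies by at most $2^{-16}n_1$. The positive entries form a final segment of the order. So, by (2), two members of a class have sets of positive entries that differ in at most
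$$\big(2^{-16}+\sqrt{2^{3-i_0}}\big)n_1\le2^{-15}n_1$$
places. The corresponding members of $\mathcal U$ thus satisfy $\delta\le2^{-15}+2^{-16}<2^{-13}$. By Lemma 9, each class has fewer than $N/b$ non-flat members. There are at most $b/4$ classes, which proves the claim.

Hence one of the following two cases holds.

**Case 1: At least $N/4$ members are poor and flat.** Put $Z=2^{i_0}$, so that $K=Z^9$, and put $n'=\lceil n/Z^9\rceil$. For each of these members, the interval $J_v=[-2^{1-\Delta}\|u\|,\,2^{1-\Delta}\|u\|]$ contains at least $n_1/5$ entries of $v$. Apply Lemma 8 to them with $R=\emptyset$. It gives a sublist of size $N'\ge N/(4Z)$ and at least $n_1/(8Z^8)\ge2n'$ groups.

Take the order statistics of $2n'$ groups, and subtract them in pairs. For each member of the sublist, this produces $u'\in\mathbb Z^{n'}$ with
$$\|u'\|\le2^{2-\Delta}\|u\|<2^{(\Delta-2)(\ell-1)} .$$
Since $n'\ge n/K$, the induction hypothesis applies with $\ell-1$. It gives a port matroid that ties at least $(N')^{1-\varepsilon}K^{1-\ell}\ge N^{1-\varepsilon}K^{-\ell}$ of the vectors $u'$.

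We obtained $u'$ from $u$ by three maps of the kinds in Lemma 5. Their inputs have norms at most $\|u\|$, $2\|u\|$ and $2\|u\|$. So the corresponding vectors $u$ are tied with spread $20\|u'\|+10\|u\|\le20\|u\|$.

**Case 2: At least $N/2$ members are rich.** By the minimality of $d(v)$, each rich $v$ has an integer $i(v)\ge i_0$ such that the ball of radius $2^{-i(v)}$ around it has fewer than $2^{-(d(v)-1)i(v)}N$ members. Since $\sum_{d,i\ge2}(di)^{-2}<1$, some pair $(d,i)$ is shared by at least $N/(2d^2i^2)$ rich members. Let $\mathcal V_1$ be the list of these members, and put
$$\eta=2^{-i},\qquad\Gamma=2^{(d-1)i},\qquad Z=2^{2i+d},\qquad n'=\lceil n/Z^9\rceil .$$
Then $|\mathcal V_1|\ge N/Z$. Also $\Gamma<N$, because a ball contains its center. Since $d-1$ and $i$ are both at least $48/\varepsilon$, we have $12(2i+d)\le\varepsilon(d-1)i$. That is,
$$Z^{12}\le\Gamma^\varepsilon,\qquad\text{and hence}\qquad n_1\ge2^{-28}\sqrt m\,Z^{12}. \tag{3}$$

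*Clusters.* Cover $\mathcal V_1$ by $2^{d(i+8)}$ balls of radius $\eta/128$. Repeat the following while at least $N/(2Z)$ members of $\mathcal V_1$ remain. Take the ball with the most remaining members, and make these members a *cluster*. Choose one of them as its *center*, and remove all members within distance $\eta$ of the center.

Each cluster has diameter at most $\eta/64$, and distinct centers are more than $\eta$ apart. Each round removes fewer than $N/\Gamma$ members, including the whole cluster. So there are at least $\Gamma/(2Z)$ disjoint clusters, each of size less than $N/\Gamma$. Their total size is at least
$$\frac{\Gamma}{2Z}\cdot\frac{N}{2Z}\cdot2^{-d(i+8)}=\frac{N}{4Z^2\,2^{i+8d}}\ge\frac N{Z^{10}} .$$

*Thresholds.* Let $e,f\in[n_1]$ be independent and uniform. Let $\tau_v$ be the least $\tau\ge0$ with $\Pr[|v_e-v_f|\le\tau]\ge\eta/32$. Then $\tau_v\le4\|u\|$ and $\Pr[|v_e-v_f|<\tau_v]<\eta/32$. By averaging over $e$, some interval of length $2\tau_v$ contains an $\eta/32$ fraction of the entries of $v$. So some interval $J_v$ of length $\tau_v/20$ contains a fraction at least $\eta/1280\ge3/Z$.

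*The controlling coordinates.* Apply Lemma 7 to uniform pairs with $\gamma=Z^{-4}$, which (3) allows. The events are $|v_e-v_f|<\tau_v$ for each member, and disagreement of the orders for each two members. We get $h$ disjoint pairs. The set $R$ of their coordinates has size at most $n_1/(25Z^4)$. Put $s=\lfloor\eta h/8\rfloor$. Since $h\ge n_1/(200Z^4)$ and $\eta\ge1/Z$, we have $s\ge\eta h/16\ge n'$.

For each $v$, let $r\in\mathbb Z^h$ list the differences $v_e-v_f$ along these pairs. Let $c^j\in\{0,1\}^h$ have a 1 at the pair $(e,f)$ exactly when $f$ precedes $e$ in the order of the $j$-th center. Any two of the $c^j$ have Hamming distance greater than $(\eta-\gamma)h>5s$.

Let $v$ lie in the $j$-th cluster. On a pair where its order agrees with that of the center, the margin of $r$ with respect to $c^j$ is $|v_e-v_f|$. So the number of margins less than $\tau_v$ is at most
$$(\eta/64+\eta/32+2\gamma)h<\eta h/16\le s. \tag{4}$$

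*The controlled coordinates.* Apply Lemma 8 to the union of the clusters, with the intervals $J_v$ and the set $R$. At least $N/Z^{11}$ members survive, and there are at least $2n'$ groups. As in Case 1, subtract the order statistics of $2n'$ groups in pairs. For each survivor this produces $u'\in\mathbb Z^{n'}$ with
$$\|u'\|\le\tau_v/20\le\|u\|. \tag{5}$$

Discard the clusters with no survivors, and let $N_j<N/\Gamma$ be the number of survivors in the $j$-th cluster. By (3), $n'\ge\sqrt m\,N_j^\varepsilon K^\ell$. So the induction hypothesis gives a port matroid $M'_j$ that ties at least $N_j^{1-\varepsilon}K^{-\ell}$ of the vectors $u'$ from this cluster. By (5), each is tied with spread $\tau_v$.

Combine the $M'_j$ by Lemma 6. By (4), the resulting matroid ties each corresponding vector $(r,u')$ with spread $2\|r\|\le8\|u\|$. The vector $(r,u')$ arises from $u$ by three maps as in Case 1, where each coordinate of $R$ is treated as a group of size one. So Lemma 5 gives a port matroid that ties each corresponding $u$ with spread $18\|u\|$. By (3), the number of these members is at least
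$$\sum_jN_j^{1-\varepsilon}K^{-\ell}\ge\frac N{Z^{11}}\Big(\frac N\Gamma\Big)^{-\varepsilon}K^{-\ell}\ge N^{1-\varepsilon}K^{-\ell}.\qquad ◀$$

We can now state the lower bound in full.

▶ **Theorem 11.** *There is an absolute constant $A\geq2$ such that the following holds for all sufficiently large $m$ and all $1\le C\le\sqrt{\log\log m}/A$. Let $\mathcal W\subseteq\mathbb Z^E$ consist of at most $m^C$ assignments, with weights of absolute value at most $W$, where $|E|=m$ and*
$$\log W\le\frac{\log^2m}{(2^C\log\log m)^{AC}} .$$
*Then there are a matroid $M_1$ and a partition matroid $M_2$ on $E$ that have at least two maximum weight common bases under every $\mathbf w\in\mathcal W$.*

**Proof.** Put $\ell=\lfloor\log m/(16\log K)\rfloor$ and $n=\lceil m^{5/8}\rceil$. We have $(\Delta-2)\ell=\Omega(\log^2m/(b\,i_0))$, and $b\,i_0\le(2^C\log\log m)^{O(C)}$. So $2W<2^{(\Delta-2)\ell}$ if $A$ is large enough. Also, $N^\varepsilon K^\ell\le m^{1/8}$ for all $N\le m^C$.

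Take a block of $2n$ unused elements of $E$, and identify it with $[n]\times\{0,1\}$. Each remaining assignment $\mathbf w$ gives a vector $u$ with $u_e=\mathbf w(e,1)-\mathbf w(e,0)$ and $\|u\|\le2W$. By Lemma 10, some port matroid on this block ties at least an $m^{-1/8}$ fraction of these vectors. Remove the tied assignments, and repeat with a new block. After at most $Cm^{1/8}\ln m+1$ blocks, no assignment remains. These blocks use fewer than $m$ elements.

Let $M_1$ be the direct sum of the port matroids. Let $M_2$ pick exactly one port of each coordinate. Make the unused elements loops in both. A common base consists of one transversal base from each block, chosen independently. Every block has such a base, since it ties some vector. Every $\mathbf w\in\mathcal W$ has two optimal choices in the block where it was removed. ◀

Theorem 1 is the case of constant $C$. For Corollary 3, take $C=\sqrt{\log\log m}/A$. The denominator in Theorem 11 is then $(\log m)^{1/A+o(1)}$. So an isolating family of size at most $m^C$ has $\log W\ge(\log m)^{3/2-o(1)}$. The second statement of the corollary follows because common base polytopes have totally unimodular faces [11].

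## 7 Proof of Theorem 2

▶ **Lemma 12.** *Let $m\ge2$. There are at most $m^{4m}$ cycle spaces in $\mathbb R^E$. A cycle space of dimension $D\ge1$ contains at most $m^{12D}$ cycle spaces.*

**Proof.** A directed multigraph with $t$ labelled edges needs at most $2t$ vertices. So there are at most $(2t)^{2t}$ cycle spaces on $t$ edges, which gives the first bound.

Let $L$ be a cycle space of dimension $D$. In its graph, delete the bridges, which carry no flow, and the isolated vertices. A component that is a cycle has the same flow on all its edges, up to sign. In any other component, suppress the vertices of degree two. The result has minimum degree at least three, so its number of edges is at most three times its cycle rank. Choose one edge from each cycle component and one original edge for each edge of the other components. This gives a set $R$ of at most $3D$ edges such that the projection of $L$ to $\mathbb R^R$ is injective.

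A cycle space $L'\subseteq L$ is therefore determined by its projection to $\mathbb R^R$. This projection is the cycle space of the graph of $L'$ with the edges outside $R$ contracted. So there are at most $(2|R|)^{2|R|}\le m^{12D}$ possibilities. ◀

**Proof of Theorem 2.** Take a complete binary tree of depth $h$, where $15m\le2^h<30m$. It has $t>28m$ non-root nodes. Put $Q=m^{26}$. Give each non-root node $\nu$ an independent uniform vector $\omega_\nu\in\{0,\dots,Q-1\}^E$.

A *labelling* assigns a nonzero cycle space $L_\nu$ to every node, such that each child's space is contained in its parent's. It is *bad* if $\omega_\nu$ is orthogonal to $L_\nu$ for every non-root $\nu$.

Fix the dimensions $D_\nu\ge1$ of the non-root spaces. By Lemma 12, the number of labellings with these dimensions is at most
$$m^{4m}\cdot m^{24m}\cdot\prod_{\nu\ne\mathrm{root}}m^{24D_\nu}.$$
Orthogonality to $L_\nu$ determines $D_\nu$ coordinates of $\omega_\nu$ from the others. So each of these labellings is bad with probability at most $\prod_{\nu\neq\mathrm{root}} Q^{-D_\nu}$. Summing over the dimensions, the probability that a bad labelling exists is at most
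$$m^{28m}\Big(\sum_{D\ge1}m^{-2D}\Big)^{t}\le m^{28m-t}<1 .$$
Fix vectors $\omega_\nu$ with no bad labelling. For each path $\nu_1,\dots,\nu_h$ from a child of the root to a leaf, include the assignment
$$\sum_{j=1}^h(mQ)^{h-j}\,\omega_{\nu_j}.$$
There are fewer than $30m$ assignments, and their weights have $O(\log^2m)$ bits. Every set has $\omega_\nu$-weight less than $mQ$. So maximizing such an assignment means maximizing $\omega_{\nu_1},\dots,\omega_{\nu_h}$ lexicographically.

Now take any two matroids with a common base. Let $F_{\mathrm{root}}$ be their common base polytope. For every other node $\nu$, let $F_\nu$ be the face that maximizes $\omega_\nu$ within the face of its parent. By Lemma 4, the spaces $L(F_\nu)$ are cycle spaces. They are nested along the tree, and $\omega_\nu$ is orthogonal to $L(F_\nu)$. Since no labelling is bad, one of these spaces is zero. For any leaf at or below that node, the face is a single vertex. The assignment of this leaf therefore has a unique maximum weight common base. ◀
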